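# A Tight Trade-off between Size and Ambiguity for Linear Languages and Their Universal Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takada showed that one fixed linear grammar generates every linear language under regular control. This grammar gives a string of length $n$ more than $2^n$ derivations, which his inference algorithm tells apart by brackets. We determine how far this ambiguity can be reduced. Every linear language has, for all large $s$, a grammar of size at most $s$ and ambiguity $2^{O(n/\log s)}$, where the constant depends on the language. Conversely, we construct one linear language over two letters for which every context-free grammar of size $s$ has ambiguity $2^{\Omega(n/\log s)}$ for infinitely many $n$. The same bounds hold for universal grammars when the size includes a deterministic control automaton. For universal linear grammars with one variable we also obtain the exact constant, in terms of the number of recursive productions.

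## 1. Introduction

A fixed grammar that generates a whole class of languages under regular control turns inference for that class into inference of finite automata. If the fixed grammar is unambiguous, as is possible for even linear languages (Takada, 1988), a string determines its control word. For the class of all linear languages, Takada (1987) used the grammar $G^0$ with productions $S^0\to aS^0$, $S^0\to S^0a$, $S^0\to a$ and $S^0\to\lambda$. Here about one extra bit per letter is needed to single out a derivation, and his algorithm LID receives these bits as brackets. We ask how many bits per letter a better universal grammar can save, and at what cost in size.

Naji (1998) exhibited a context-free language of inherently exponential ambiguity, and Wich (2002) showed that the ambiguity function of every cycle-free grammar is inherent for some language. These results allow a constant factor in the length, so they do not relate the base of the exponential to the size of the grammar. Mengel and Vinall-Smeeth (2025) proved exponential size lower bounds for unambiguous grammars of finite languages, using rectangles and discrepancy. Their work is the closest to ours in method, and we use both tools. We know of no earlier bound that gives the optimal rate of exponential ambiguity as a function of grammar size.

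We first construct, for every $b$, a universal grammar that needs only $1/b$ bits per letter. For each linear language, this grammar and its deterministic control automaton have size $2^{O(b)}$ (Theorem 3.2).

Our main result is that this exponential cost is necessary (Theorem 4.5). The lower bound holds for a single linear language, and against all context-free grammars, including nonlinear ones designed for that language. The new step is to consider a uniformly random derivation tree. In a grammar of size $s$, the yield of such a tree loses a constant amount of entropy for every $O(\log s)$ letters, and all the lost entropy reappears as ambiguity.

Finally, we show that a universal linear grammar with one variable and $p$ recursive productions over $k$ letters needs at least $1/\log_k(p/2)$ bits per letter (Theorem 5.3). Both $G^0$ and our grammars attain this bound.

Our lower bounds count derivations, and control automata are measured in deterministic form, as LID outputs them. They limit the representation on which Takada's method rests; they are not bounds on the number of queries.

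## 2. Preliminaries

Throughout, $\Sigma$ is an alphabet of $k\ge2$ letters, $\lambda$ is the null string, and $w^R$ is the reversal of $w$. Logarithms are to base 2 unless indicated.

The *size* $|G|$ of a context-free grammar $G$ is the sum of $1+|\gamma|$ over its productions $A\to\gamma$. We write $L(A,G)$ for the set of terminal strings derivable from $A$. A grammar is in *linear normal form* if its productions have the forms $S\to\lambda$, $A\to a$, $A\to aB$, $A\to Ba$, where $S$ is the start symbol. Every linear language has such a grammar (Takada, 1987, Proposition 2.1). A grammar is in *binary form* if its productions have the forms $A\to BC$, $A\to B$, $A\to a$, $A\to\lambda$.

The *associate word* of a leftmost derivation is its sequence of productions. For a set $C$ of such sequences, $L_C(U)$ is the set of terminal strings having a leftmost derivation in $U$ whose associate word lies in $C$. DFA and NFA stand for deterministic and nondeterministic finite automaton.

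DEFINITION. A context-free grammar $U$ is *universal* if every linear language over $\Sigma$ equals $L_C(U)$ for some regular $C$.

DEFINITION. Let $\mathrm{amb}_G(w)$ be the number, possibly infinite, of derivation trees of $w$ in $G$. Let $\mathrm{amb}_G(n)$ be the maximum of 1 and the values $\mathrm{amb}_G(w)$ with $|w|=n$. The *ambiguity rate* of $G$ is
$$\varepsilon(G)=\limsup_{n\to\infty}\frac{\log \mathrm{amb}_G(n)}{n}.$$

For instance, $\mathrm{amb}_{G^0}(n)=2^n+2^{n-1}$ for $n\ge1$, so $\varepsilon(G^0)=1$.

The next two lemmas are instances of the usual triple construction.

**Lemma 2.1.** If $C$ is accepted by a DFA with $q$ states, then $L_C(U)$ is generated by a grammar $G$ in binary form with at most $3|U|q^2$ variables, such that $\mathrm{amb}_G(w)\le\mathrm{amb}_U(w)$ for all $w$.

*Proof.* Break each right side of length at least two into a chain of binary productions, using fresh variables for the links and for the occurrences of terminals. This preserves the number of trees and leaves at most $2|U|$ variables. Let the first production of a chain act on the DFA as the original production did, and let the other new productions act as the identity.

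Write $p\pi$ for the state reached from $p$ by $\pi$. For all states $p,p',p''$, replace

- $\pi:A\to BC$ by $(p,A,p'')\to(p\pi,B,p')(p',C,p'')$;
- $\pi:A\to B$ by $(p,A,p')\to(p\pi,B,p')$;
- $\pi:A\to u$, where $u\in\Sigma\cup\{\lambda\}$, by $(p,A,p\pi)\to u$.

A new start symbol rewrites to $(p_0,S,p)$, where $p_0$ is initial and $p$ is final. The trees of $G$ are the trees of $U$ annotated with an accepting run on their associate word. By determinism, each tree has at most one annotation. ∎

**Lemma 2.2.** Let $h$ map the letters of an alphabet $\Delta$ to distinct strings of length three over two letters of $\Sigma$. If $h(L)$ is generated by a grammar $G$ in binary form with $v$ variables, then $L$ is generated by a grammar $G'$ in binary form with at most $49v$ variables, such that $\mathrm{amb}_{G'}(w)=\mathrm{amb}_G(h(w))$.

*Proof.* Use variables $(p,A,p')$, where $p,p'$ range over the seven strings of length at most two on the two letters. They record the unfinished code word before and after the yield of $A$. The start symbol is $(\lambda,S,\lambda)$.

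Replace $A\to BC$, $A\to B$ and $A\to\lambda$ by all productions $(p,A,p'')\to(p,B,p')(p',C,p'')$, $(p,A,p')\to(p,B,p')$ and $(p,A,p)\to\lambda$, respectively. Replace $A\to a$ by $(p,A,pa)\to\lambda$ when $|p|\le1$, and by $(p,A,\lambda)\to e$ when $pa=h(e)$. Each tree of $h(w)$ has exactly one annotation, and the annotated tree yields $w$. ∎

We write $H$ for Shannon entropy and use its chain rule and subadditivity. We also use Pinsker's inequality in the following form (Cover and Thomas, 2006). If $\mu$ is a distribution on a finite set $\Omega$, $\nu$ is the uniform distribution on $\Omega$, and $F\subseteq\Omega$, then
$$H(\mu)\le\log|\Omega|-\frac{2}{\ln2}\,\bigl(\nu(F)-\mu(F)\bigr)^2.\tag{1}$$

## 3. Representation Theorem with Small Ambiguity

In this section we reduce the ambiguity of $G^0$ by generating letters in blocks. The control automaton buffers letters, as in the familiar resynchronization of transducers.

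DEFINITION. For $b\ge1$, the *block grammar* $U_b$ has one variable $S^0$ and the productions
$$S^0\to uS^0,\qquad S^0\to S^0u\qquad(u\in\Sigma^b),\qquad\qquad S^0\to z\qquad(|z|<b).$$

A derivation of a string of length $n$ is determined by $\lfloor n/b\rfloor$ free choices between left and right. Hence
$$\mathrm{amb}_{U_b}(n)=2^{\lfloor n/b\rfloor},\qquad\varepsilon(U_b)=1/b,\qquad|U_b|\le3(b+2)k^b.$$

*Example.* The string 00100 has 48 derivations in $G^0$. In $U_2$ it has four, with bracketings [00[10[0]]], [00[[1]00]], [[00[1]]00] and [[[0]01]00].

Let $G$ be in linear normal form. A *configuration* is a triple $(x,A,y)$, where $A$ is a variable of $G$, $|x|,|y|\le b$, and at least one of $x,y$ is null. The strings $x,y$ hold letters that $U_b$ has generated and $G$ has not yet generated. We define an NFA $M$ whose states are the configurations and a final state $q_F$. Its initial state is $(\lambda,S,\lambda)$, and its transitions are as follows.

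1. On $S^0\to uS^0$, it goes from $(\lambda,A,y)$ to every configuration $(x',B,y')$ such that $u=x''x'$, $y=y'y''$ and $A\Rightarrow_G^*x''By''$ for some $x'',y''$.
2. On $S^0\to S^0u$, it goes from $(x,A,\lambda)$ to every configuration $(x',B,y')$ such that $x=x''x'$, $u=y'y''$ and $A\Rightarrow_G^*x''By''$ for some $x'',y''$.
3. On $S^0\to z$, it goes from $(x,A,y)$ to $q_F$ if $xzy\in L(A,G)$.

**Lemma 3.1.** For any configuration $(x,A,y)$ and any string $z$, we have $xzy\in L(A,G)$ if and only if the associate word of some derivation of $z$ in $U_b$ leads $M$ from $(x,A,y)$ to $q_F$.

*Proof.* We use induction on $|z|$. For $|z|<b$ the assertion is rule 3, so let $|z|\ge b$.

Suppose that such a path exists and starts with rule 1. Then $x=\lambda$ and $z=uz'$, and induction gives $x'z'y'\in L(B,G)$. Hence $zy=x''x'z'y'y''\in L(A,G)$. Rule 2 is symmetric.

Conversely, let $xzy\in L(A,G)$. By symmetry assume $x=\lambda$, and write $z=uz'$ with $|u|=b$. Consider the sentential forms $x''By''$ in a derivation of $uz'y$ from $A$. Each step but the last adds one letter to $x''$ or to $y''$, and the last step adds at most one letter. If all these forms had $|x''|<b$ and $|y''|<|y|$, the derived string would be shorter than $b+|y|$, which is false.

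Take the first form with $|x''|=b$ or $|y''|=|y|$, and write $u=x''x'$, $y=y'y''$. Then $(x',B,y')$ is a configuration reached by rule 1, and $x'z'y'\in L(B,G)$. Induction completes the path. ∎

**Theorem 3.2.** Let $L$ have a grammar in linear normal form with $m$ variables. For every $b\ge1$, we have $L=L_C(U_b)$ for a set $C$ accepted by a DFA with at most $k^{2b}\,2^{(2b+1)m}+2$ states. In particular, $U_b$ is universal.

*Proof.* By Lemma 3.1 we may take for $C$ the set accepted by $M$. Apply the subset construction. After a word containing a production $S^0\to z$, the current set is $\{q_F\}$ or empty.

After any other word, in every current configuration $(x,A,y)$, the string $x$ is a suffix of the last block generated on the left, and $y$ is a prefix of the last block generated on the right. (If one side has no block yet, its buffer is null and any block will serve.) The current set is therefore determined by two blocks and a set of triples $(|x|,A,|y|)$. There are $(2b+1)m$ such triples. ∎

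Since $U_b$ has one variable, its bracketed strings and its associate words determine each other. Thus Takada's reduction to automata works with $U_b$ in place of $G^0$, provided that the sample and the oracle use the bracketings given by the new control set.

**Corollary 3.3.** For every linear language $L$ there is a constant $c_L$ such that, for every $b\ge1$, $L$ has a linear grammar of size at most $2^{c_Lb}$ and ambiguity rate at most $1/b$.

*Proof.* Take the states of the DFA as variables, with the initial state as start symbol. For a state $p$ and a production $\pi$ of $U_b$, include $p\to u\,(p\pi)$ or $p\to(p\pi)\,u$ when $\pi$ is $S^0\to uS^0$ or $S^0\to S^0u$, respectively. Include $p\to z$ when $\pi$ is $S^0\to z$ and $p\pi$ is final. Derivations in this grammar correspond one to one to the derivations of $U_b$ allowed by $C$. ∎

## 4. Lower Bound for Context-Free Grammars

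In this section we show that the exponential dependence on $b$ cannot be avoided.

### 4.1 A linear language with two ways of matching

For binary strings $x,y$ of equal length, let $\langle x,y\rangle$ be their inner product modulo 2. We say that $x$ *matches* $y$ if $|x|=|y|$ and $\langle x,y\rangle=0$. A *clause* is a triple $(x,x',y)$ of binary strings such that $x$ matches $y$ or $x'$ matches $y$.

DEFINITION. Let $\Delta$ consist of 0, 1 and the *markers* $\#,\diamond,\bullet$. The language $L_*$ consists of the strings
$$\#x_1\diamond x_1'\ \cdots\ \#x_r\diamond x_r'\ \bullet\ y_r^R\#\ \cdots\ y_1^R\#\qquad(r\ge0)$$
in which every $(x_i,x_i',y_i)$ is a clause.

This language is linear. It is generated by the following productions, where $a,a',e\in\{0,1\}$ and subscripts are computed modulo 2:
$$\begin{aligned}
&S\to\bullet\mid\#P_0\#\mid\#Q\#,\\
&P_e\to aP_{e+a\cdot a'}\,a',\qquad P_0\to\diamond Q',\qquad Q'\to aQ'\mid S,\\
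&Q\to aQ\mid\diamond P'_0,\qquad P'_e\to aP'_{e+a\cdot a'}\,a',\qquad P'_0\to S.
\end{aligned}$$

Let $G$ be any grammar in binary form that generates $L_*$, and let $v$ be its number of variables. Put
$$\ell=\lceil\log v\rceil,\qquad D=24\ell+300,\qquad K=2vD(D+1),\qquad T=2^{D/12}.$$
Then
$$T\ge100K.\tag{2}$$
Indeed, it suffices that $2^{\ell+25}\ge200D(D+1)$. This holds for $\ell=0$, and increasing $\ell$ by one doubles the left side and less than doubles the right side.

Let $\Omega\subseteq\{0,1\}^{3D}$ be the set of clauses whose three strings have length $D$, and let $\nu$ be uniform on $\Omega$. On all of $\{0,1\}^{3D}$ define
$$\chi(x,x',y)=(-1)^{\langle x,y\rangle+\langle x',y\rangle}.$$
Every point with $\chi=-1$ lies in $\Omega$. For a fixed $y\ne0^D$, the pair of inner products takes its four values equally often. For $y=0^D$, both are zero. Hence
$$|\Omega|=\frac{3+2^{-D}}4\,2^{3D},\qquad\nu(\chi=-1)=\frac{2(1-2^{-D})}{3+2^{-D}}\ge\frac23-2^{-D}.\tag{3}$$

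Thus about two thirds of all clauses have exactly one match. We shall show that the clauses of a random derivation tree cannot be distributed in this uniform way.

### 4.2 Random derivation trees

Fix $r\ge1$, and let $W$ be the set of strings of $L_*$ made of $r$ clauses from $\Omega$. Then $|W|=|\Omega|^r$. All strings of $W$ have length $(3D+3)r+1$ and have the same markers at the same positions.

Let $\mathcal T$ be the set of derivation trees of $G$ with yield in $W$. In this subsection we assume that $\mathcal T$ is finite. Choose $\tau\in\mathcal T$ uniformly, and let $\mu_i$ be the distribution of the $i$-th clause of its yield.

The $3D$ coordinates of a clause form $D$ *groups*; the $j$-th group consists of the $j$-th bits of $x$, $x'$ and $y$. A set $J$ of coordinates *splits* a group if it contains one or two of its members.

DEFINITION. A distribution on $\{0,1\}^{3D}$ is *separated* if there is a set $J$, splitting at least $D/3$ groups, such that the vector of bits in $J$ is independent of the vector of bits outside $J$.

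In the next lemma it is essential that $K$ does not depend on $r$.

**Lemma 4.1.** Each $\mu_i$ is a convex combination of at most $K$ separated distributions.

*Proof.* Let $Y$ be the interval of $D$ positions occupied by $y_i^R$. The *weight* of a node is the number of positions of $Y$ below it. Starting at the root, move to a child of greatest weight, preferring the left one in a tie, until the weight is at most $2D/3$. The node reached is labelled by a variable $A$ and has weight $t$ with $D/3<t\le2D/3$. Let $I$ be the interval of positions below it. We call $(A,I)$ the *type* of the tree.

We first show that conditioning on a type gives a separated distribution. Cut two trees of type $(A,I)$ at their selected nodes, and join the upper part of one to the subtree of the other. The new yield lies in $L_*$ and has the markers of $W$ at the same positions, so it lies in $W$. All weights in the upper part are unchanged, so the same node is selected. The trees of this type therefore form a Cartesian product of upper parts and subtrees. Under the uniform distribution, the letters in $I$ are independent of those outside $I$.

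Let $J$ be the set of coordinates of the $i$-th clause that lie in $I$. If $I$ contains no position of $x_i$, then $J$ splits the $t$ groups whose $y$-bit is in $I$. Otherwise $I$ meets both $x_i$ and $Y$, and so contains all of $x_i'$. Then $J$ splits the $D-t$ groups whose $y$-bit is outside $I$. In both cases at least $D/3$ groups are split.

It remains to count the types that occur. Since $I$ meets $Y$ without containing it, its first or its last position lies in $Y$. This gives $2D$ choices for one end of $I$.

Suppose that types $(A,I)$ and $(A,I')$ both occur and share this end, with $I\subseteq I'$. Put a subtree of the first type into an upper part of the second. We obtain a string of $L_*$ whose sequence of markers results from $(\#\diamond)^r\bullet\#^r$ by deleting a factor, namely the markers in $I'\setminus I$. This factor cannot contain $\bullet$. So one side of $\bullet$ keeps all its markers, the new string still has $r$ clauses, and the deleted factor is empty. Thus the interval $I'\setminus I$ contains no marker, and its length is at most $D$.

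Hence a variable and one end admit at most $D+1$ intervals, and there are at most $v\cdot2D\cdot(D+1)=K$ types. ∎

The next lemma is the standard spectral bound for inner products, known as Lindsey's lemma (see Chor and Goldreich, 1988), adapted to $\chi$.

**Lemma 4.2.** Let $J$ split at least $D/3$ groups. For real functions $f$ of the bits in $J$ and $g$ of the bits outside $J$,
$$\Bigl|\sum_{\{0,1\}^{3D}}fg\chi\Bigr|\le2^{3D/2-D/6}\,\|f\|_2\,\|g\|_2,$$
where each norm is the Euclidean norm on the domain of the function.

*Proof.* Regard $\chi$ as a matrix, with rows indexed by the bits in $J$ and columns by the other bits. It is the tensor product of $D$ matrices, one for each group, with entries $(-1)^{y(x+x')}$ for bits $x,x',y$.

An unsplit group gives a single row or column of eight signs, which has operator norm $\sqrt8$. A split group gives, up to transposition, a $2\times4$ matrix of signs. The entrywise product of its two rows is $(-1)^{x+x'}$ if the isolated bit is $y$, and $(-1)^y$ otherwise. In either case the rows are orthogonal, so the operator norm is $2=\sqrt8/\sqrt2$. Operator norms multiply under tensor products, and the bound follows. ∎

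**Lemma 4.3.** For every $i$, $H(\mu_i)\le\log|\Omega|-1/23$.

*Proof.* Write each of the distributions in Lemma 4.1 as a product $fg$, where $f$ is a distribution on the bits in $J$ and $g$ is a distribution on the other bits. Obtain $f'$ from $f$ by replacing all values greater than $T2^{-|J|}$ by zero. Obtain $g'$ from $g$ in the same way, with threshold $T2^{-(3D-|J|)}$. Then
$$\|f'\|_2^2\le T2^{-|J|},\qquad\|g'\|_2^2\le T2^{-(3D-|J|)}.$$
Lemma 4.2 gives $|\sum f'g'\chi|\le T2^{-D/6}=1/T$. Therefore
$$\sum_{\chi=-1}f'g'=\sum f'g'\,\frac{1-\chi}2\le\frac12+\frac1{2T}.\tag{4}$$

Since $f$ and $g$ each sum to one, each is changed on at most a fraction $1/T$ of its domain. Let $E\subseteq\{0,1\}^{3D}$ be the set of points at which $fg\ne f'g'$ for at least one of the distributions. Then $|E|\le(2K/T)\,2^{3D}$.

Let $F$ be the set of points outside $E$ with $\chi=-1$. By (4) and (3),
$$\mu_i(F)\le\frac12+\frac1{2T},\qquad\nu(F)\ge\frac23-2^{-D}-\frac{8K}{3T}.$$
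By (2) and $D\ge300$,
$$\nu(F)-\mu_i(F)\ge\frac16-\frac8{300}-\frac1{200}-2^{-300}>\frac18.$$
The distribution $\mu_i$ is supported on $\Omega$, so (1) applies. The assertion follows because $2/(64\ln2)>1/23$. ∎

### 4.3 The trade-off

**Proposition 4.4.** Let $G$ be a grammar in binary form with $v$ variables that generates $L_*$. For every $r\ge1$, some string of length $(72\lceil\log v\rceil+903)\,r+1$ has at least $2^{r/23}$ derivation trees in $G$.

*Proof.* The stated length is that of the strings in $W$. If $\mathcal T$ is infinite, one of these strings has infinitely many trees. Otherwise let $N$ be the largest number of trees of a string in $W$, and let $w$ be the yield of the random tree $\tau$.

Every string of $W$ has a tree, and $w$ is determined by its $r$ clauses. Hence, by Lemma 4.3,
$$r\log|\Omega|\le\log|\mathcal T|=H(w)+H(\tau\mid w)\le\sum_{i=1}^rH(\mu_i)+\log N\le r\log|\Omega|-\frac r{23}+\log N.$$
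Thus $N\ge2^{r/23}$. ∎

Fix a map $h$ as in Lemma 2.2, and put $L_\Sigma=h(L_*)$. This is a linear language over two letters of $\Sigma$.

**Theorem 4.5.** There is an absolute constant $c>0$ with the following property. If $U$ is any context-free grammar, $C$ is accepted by a DFA with $q$ states, and $L_C(U)=L_\Sigma$, then
$$\varepsilon(U)\ge\frac c{\log(q|U|)}.$$
In particular, every context-free grammar $G$ that generates $L_\Sigma$ satisfies $\varepsilon(G)\ge c/\log|G|$.

*Proof.* Lemmas 2.1 and 2.2 give a grammar $G'$ for $L_*$ in binary form with $v\le147|U|q^2$ variables, such that $\mathrm{amb}_{G'}(w)\le\mathrm{amb}_U(h(w))$. Since $h$ triples lengths, Proposition 4.4 yields
$$\varepsilon(U)\ge\frac1{69\,(72\lceil\log v\rceil+903)}.$$
As $|U|\ge2$, the denominator is at most a constant multiple of $\log(q|U|)$. For the last assertion, take the one-state DFA that accepts every word. ∎

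The following is immediate from Theorem 3.2, Corollary 3.3 and Theorem 4.5.

**Corollary 4.6.**

1. As $s\to\infty$, the least ambiguity rate of a context-free grammar of size at most $s$ for $L_\Sigma$ is $\Theta(1/\log s)$. For every linear language it is $O(1/\log s)$.
2. For fixed $\Sigma$, consider universal grammars $U$ with $\varepsilon(U)\le1/b$, together with $q$-state control DFAs for $L_\Sigma$. As $b\to\infty$, the least possible value of $q|U|$ is $2^{\Theta(b)}$.

## 5. Exact Bound for Universal Grammars with One Variable

In this section we show that the block grammars are exactly optimal among grammars of the same kind as $G^0$. The argument needs only very simple, unambiguous target languages.

Let $U$ be a linear grammar with the single variable $S^0$. Suppose that for all $y\in\Sigma^*$ and $a\in\Sigma$, it generates $\{y^na^n\mid n\ge0\}$ and $\{a^ny^n\mid n\ge0\}$ with regular control sets. Every universal grammar does so. We exclude the production $S^0\to S^0$, which would make $\varepsilon(U)$ infinite.

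Let $X$ be the set of strings $x$ such that $S^0\to xS^0$ is a production, and let $X'$ be the corresponding set for $S^0\to S^0x$. Let $d$ be the largest number of terminals in a production.

**Lemma 5.1.** Every string $z\in\Sigma^*$ is a factor of a string in $X^*$, and of a string in $X'^*$.

*Proof.* By symmetry it suffices to treat $X$. Take distinct letters $a,a'$, and let $y$ be a power of $za'$ with $|y|\ge d+4|za'|$. Consider a control DFA for $\{y^na^n\mid n\ge0\}$. On a sufficiently long accepted derivation it repeats a state before the last production. The productions between the repetitions derive $S^0\Rightarrow^*uS^0u'$ with $uu'\ne\lambda$. Iterating them gives
$$w_j=z_1\,u^j\,z_2\,u'^j\,z_3=y^{n_j}a^{n_j}\qquad(j\ge0).$$
Comparing lengths, we have $n_j=n_0+jt$, where $t\ge1$ and $|uu'|=t(|y|+1)$.

Since $y$ ends in $a'$, the final run of $a$'s in $w_j$ has length exactly $n_j$. This is unbounded, so $u'z_3\in a^*$. The number of letters $a'$ also grows with $j$, so $u$ contains $a'$. For $j\ge1$ the final run therefore has length $j|u'|$ plus a constant. Hence $|u'|=t$ and $|u|=t|y|$. The first copy of $u$ in $w_2$ precedes a letter $a'$, so $u$ is a factor of a power of $y$.

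At most $t$ productions in $S^0\Rightarrow^*uS^0u'$ generate anything on the right, and they contribute at most $td$ letters to $u$. The other productions have the form $S^0\to xS^0$ and fall into at most $t+1\le2t$ consecutive runs. Thus $u$ has a factor in $X^*$ of length at least
$$\frac{t(|y|-d)}{2t}\ge2|za'|.$$
Being a factor of a power of $za'$, it contains $z$. ∎

The next inequality is classical for complete sets of strings (see Berstel, Perrin and Reutenauer, 2010). We include the short proof.

**Lemma 5.2.** $\sum_{x\in X}k^{-|x|}\ge1$, and likewise for $X'$.

*Proof.* Suppose that the sum is $\kappa<1$. By Lemma 5.1, every string of length at least $d$ has the form $z_1z_2z_3$ with $z_2\in X^*$ and $|z_1|,|z_3|<d$. Hence
$$\sum_{|w|\ge d}k^{-|w|}\le d^2\sum_{j\ge0}\kappa^j<\infty.$$
But each length contributes 1 to the left side, a contradiction. ∎

**Theorem 5.3.** Let $U$ be a one-variable linear grammar as above, and let $p$ be the number of its productions that have $S^0$ on the right side. Then $p\ge2k$ and
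$$\varepsilon(U)\ge\frac1{\log_k(p/2)}.$$
Equality holds for $G^0$ and for every $U_b$.

*Proof.* The strings of $X$ and $X'$ are nonnull, so Lemma 5.2 gives $|X|,|X'|\ge k$. Thus $p\ge|X|+|X'|\ge2k$.

We may assume that $\varepsilon(U)$ is finite. Take any $\sigma$ with $\sigma\log k>\varepsilon(U)$. For sufficiently large $n_0$,
$$\sum_{|w|\ge n_0}\mathrm{amb}_U(w)\,k^{-(1+\sigma)|w|}\le\sum_{n\ge n_0}\mathrm{amb}_U(n)\,k^{-\sigma n}<\infty.\tag{5}$$
Put
$$\theta=\sum_{x\in X}k^{-(1+\sigma)|x|}+\sum_{x\in X'}k^{-(1+\sigma)|x|},$$
and fix a terminating production $S^0\to z$. For each $j\ge n_0$, consider the derivations that use $j$ productions given by $X$ and $X'$ and then $S^0\to z$. They contribute $\theta^jk^{-(1+\sigma)|z|}$ to the left side of (5). Hence $\theta<1$.

By Lemma 5.2 and the convexity of $\xi\mapsto\xi^{1+\sigma}$, the two sums in $\theta$ are at least $|X|^{-\sigma}$ and $|X'|^{-\sigma}$. Since $\xi\mapsto\xi^{-\sigma}$ is convex and decreasing,
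$$1>|X|^{-\sigma}+|X'|^{-\sigma}\ge2\,(p/2)^{-\sigma}.$$
Therefore $\sigma\log k>1/\log_k(p/2)$. Letting $\sigma\log k$ decrease to $\varepsilon(U)$ proves the bound.

Finally, $G^0$ has $p=2k$ and rate 1, while $U_b$ has $p=2k^b$ and rate $1/b$. ∎
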